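# Colored-Sets Clustering Needs 3m/4 Times as Many Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of colored-sets $k$-median consists of $n$ clients, each having one point in each of $m\ge 2$ colors. Centers are colored too, and a client pays the shortest distance between one of its points and a center of the same color. We ask how many centers a polynomial-time algorithm needs in order to come within a constant factor of the optimal cost of $k$ centers.

The answer is $3mk/4$. We give a constant-factor approximation with $(1+\varepsilon)3mk/4$ centers in every metric space. Under the Unique Games Conjecture, $(1-\varepsilon)3mk/4$ centers force a factor $n^{\Omega(1)}$, even on the real line. Below this threshold the optimal factor is a step function of the number of centers, with steps of the form $n^{1/L}$ for integers $L$. The same results hold for $k$-mean. For $k$-center the threshold is instead $mk/2$. The main technique is a rounding that lets neighboring balls share a center across all scales.

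## 1 Introduction

In the $k$-median and $k$-mean problems we choose $k$ centers in a metric space $(\mathcal X,\operatorname{dist})$. Every input point pays its distance to the nearest center, raised to the power $z=1$ or $z=2$. In *sets clustering* [2], every input point is replaced by a set of $m$ points, and only the closest of them pays. Lotan, Sanches Shayda and Feldman [1] introduced the following colored version as a tool for clustering sets of lines.

**Colored-sets clustering.** The input is an integer $k\ge1$ and a collection $\mathcal P$ of $n$ *clients* $P=(p_1,\dots,p_m)\in\mathcal X^m$, with repetitions allowed. For a set $C\subseteq\mathcal X\times[m]$ of colored centers, let
$$D(P,C)=\min_{(c,i)\in C}\operatorname{dist}(p_i,c),\qquad \operatorname{cost}(C)=\sum_{P\in\mathcal P}D(P,C)^z .$$
Let $\mathrm{OPT}$ be the infimum of the cost over $|C|\le k$. The division of the $k$ centers among the colors is part of the solution.

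### 1.1 Motivation

**Home and work.** In an example from [1], a worker needs either a grocery near home or a restaurant near work. One can cluster the homes and the offices separately, with $k$ centers each, but this need not approximate $\mathrm{OPT}$. The algorithm has to decide which location of each client to serve, and extra centers are the price of making this decision efficiently.

**Do colors help?** Without colors, finding a solution of cost zero is the vertex cover problem in $m$-uniform hypergraphs. With colors, the hypergraph is $m$-partite, and the problem becomes easier by a factor of two. It is natural to ask how much of this advantage survives when distances matter.

### 1.2 Approximation and computation models

The integers $m\ge2$ and $z\ge1$ are constants, and $k$ is part of the input.

**Definition 1.1** (Bicriteria approximation). *A set $C$ is an $(\alpha,\beta)$-approximation if $\operatorname{cost}(C)\le\alpha\cdot\mathrm{OPT}$ and $|C|\le\beta k$.*

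A task is *UG-hard* if it is NP-hard under the Unique Games Conjecture. A proof of the conjecture was recently announced [17]; here it remains an explicit hypothesis. Our algorithms and integrality gaps are unconditional.

### 1.3 Related work

The papers [1, 2] study coresets and treat $k$ as a constant. We use none of their theorems. Candogan and Feng [3] study facility location with opening costs for clients that have several uncolored locations.

For large $k$, the best guarantee that we know from earlier methods is a constant factor with $\beta=(1+\varepsilon)m$. One filters a linear program as in Lin and Vitter [4], keeps for every client a color that carries a $1/m$ share, and applies Plesník's greedy rule [5]. The middle step is the rounding used for rectangle stabbing [6]; see [7] for matching integrality gaps. Kovaleva and Spieksma [8] improved on it for segments by varying the threshold. Without colors, every $\beta<m$ is UG-hard for every finite $\alpha$ [12].

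For vertex cover in $m$-partite hypergraphs, Lovász [9] proved that the integrality gap is at most $m/2$. This bound is tight [10], and a better approximation is UG-hard [11]. Earlier methods thus place the threshold for our problem somewhere in $[m/2,\,m]$.

### 1.4 Main contributions

(i) An $(O(1/\varepsilon),(1+\varepsilon)3m/4)$-approximation in every metric space; see Theorem 3.2.

(ii) For every $\beta<3m/4$, UG-hardness of a factor $n^{\Omega(1)}$ on the line; see Corollary 4.4.

(iii) Numbers $m/2=\gamma_1\le\gamma_2\le\cdots$ tending to $3m/4$, such that the optimal exponent of $n$ in $\alpha$ is exactly $1/L$ whenever $\gamma_L<\beta<\gamma_{L+1}$; see Theorem 4.3.

(iv) A 2-approximation for the $k$-center objective with at most $mk/2$ centers. For two colors this uses no extra centers; see Theorem 3.3.

**Dependencies on input parameters.** The algorithms in (i) and (iv) are deterministic, and their running times are polynomial in $m$ as well. The algorithm in (iii) takes $n^{O(mL)}$ time.

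### 1.5 Novel technique: from balls to layers

**Thresholds.** As in Lovász's argument, we round each color at its own random threshold, with the sum of the thresholds fixed. With a single radius this loses a factor $m/2$. With many radii, a ball may contain many smaller balls that all pass a low threshold.

**Leaders.** We therefore keep all thresholds within a factor of two of each other. Two balls of mass at least 1 inside a set of mass less than 2 must intersect. This lets us merge balls without creating long chains, and gives the constant $3/4$.

**Layers.** Nested partitions with $L$ levels model instances with $L$ distance scales. We show that their integrality gap governs both algorithms and hardness. This part adapts the approach of Kumar, Manokaran, Tulsiani and Vishnoi [13] to strict constraint satisfaction, with a reduction that preserves the nested partitions.

## 2 Preliminaries

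Let $F_i=\{(p_i,i):P\in\mathcal P\}$, with the metric inherited from $\mathcal X$, and let $F=\bigcup_iF_i$. For a nonnegative function $y$, the *mass* of a set $A$ is $y(A)=\sum_{c\in A}y(c)$. We write $t_+=\max\{t,0\}$.

The next two lemmas are standard. All proofs are in the appendices.

**Lemma 2.1** (Filtering [4]). *For every $\varepsilon>0$, one can compute in polynomial time $y:F\to[0,\infty)$ and radii $r_P$ such that the balls $B_i(P)=\{(c,i)\in F_i:\operatorname{dist}(p_i,c)\le r_P\}$ satisfy*
$$y(F)\le(1+\varepsilon)k,\qquad \sum_{i=1}^m y(B_i(P))\ge1\ \text{ for all }P,\qquad \sum_P r_P^z\le 2^z(1+1/\varepsilon)\mathrm{OPT}.$$

**Lemma 2.2** (Thresholds; cf. [9]). *There are random variables $\theta_1,\dots,\theta_m$, each uniform on $[0,1]$, whose sum is always $m/2$. They are functions of one uniform variable, each with at most two linear pieces.*

## 3 Rounding

### 3.1 Sum of distances

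**Overview of Algorithm 1.** The algorithm scans sets from small to large and merges them into disjoint *groups*, each with a *leader*. A group is *light* if its mass is less than 2, and *heavy* otherwise. Heavy groups never change. The value $h(c)$ is the largest mass of a group that $c$ has led, capped at 2.

> **Algorithm 1:** LEADERS$(\mathcal B,y)$
>
> **Input:** A mass $y$ on a finite metric space $Y$, and a family $\mathcal B$ of subsets of $Y$, each of mass at least 1.
> **Output:** A function $h:Y\to[0,2]$.
>
> Start with $h=0$ and no groups. For each $B\in\mathcal B$, in nondecreasing order of diameter:
> 1. If $B$ meets a heavy group, skip $B$.
> 2. Otherwise, let $G_1,\dots,G_s$ be the groups that meet $B$, in nonincreasing order of mass. Replace them by $G=B\cup G_1\cup\dots\cup G_s$.
> 3. Let the leader $c$ of $G$ be the leader of $G_1$, or any point of $B$ if $s=0$. Set $h(c)=\min\{2,y(G)\}$.

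**Lemma 3.1** (Leaders). *The output of Algorithm 1 satisfies the following.*

*(i) For every $B\in\mathcal B$ there is $c\in Y$ with $\operatorname{dist}(c,B)\le5\operatorname{diam}(B)$ and $h(c)\ge\min\{2,y(B)\}$.*

*(ii) $\sum_{c\in Y}(h(c)-1)_+\le y(Y)/2$.*

**Overview of Algorithm 2.** We scale the fractional solution, compute the leaders of each color, and open those that pass the threshold of their color.

> **Algorithm 2:** ROUND$(\mathcal P,k,\varepsilon)$
>
> 1. Compute $y$ and the balls of Lemma 2.1. Put $\bar y=\frac{3m}{2}y$.
> 2. For each $i\in[m]$, let $h_i$ be the output of Algorithm 1 on $Y=F_i$, with the mass $\bar y$ and the balls $B_i(P)$ that satisfy $\bar y(B_i(P))\ge1$.
> 3. Draw $\theta_1,\dots,\theta_m$ as in Lemma 2.2. Return $C=\bigcup_i\{c\in F_i:h_i(c)\ge1+\theta_i\}$.

**Theorem 3.2.** *For every $\varepsilon>0$ and every metric space, a $\big(22^z(1+1/\varepsilon),\ (1+\varepsilon)\frac{3m}{4}\big)$-approximation can be computed in deterministic polynomial time.*

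### 3.2 Maximum distance

**Theorem 3.3.** *Let $\mathcal X$ be finite and given in the input. One can compute in deterministic polynomial time a set $C$ of at most $mk/2$ colored centers with*
$$\max_P D(P,C)\le2\min_{|C'|\le k}\max_P D(P,C').$$

For $m=2$ the factor 2 is optimal unless P = NP. Indeed, giving every client a private, remote second point yields ordinary $k$-center, whose hardness is proved in [16]. The factor $m/2$ is optimal under the Unique Games Conjecture, because the hardness in [11] concerns instances of cost zero.

## 4 From Integrality Gap to Approximation

**Definition 4.1** (Layered instance). *An $L$-layered instance consists of:*

- *a finite set $U$ of sites, each with a color in $[m]$;*
- *partitions $\Pi_1,\dots,\Pi_L$ of $U$ into monochromatic cells, where $\Pi_\ell$ refines $\Pi_{\ell+1}$;*
- *a nonempty set of demands, where a demand of level $\ell$ is a tuple $(A_1,\dots,A_m)$ of cells of $\Pi_\ell$ with $A_i$ of color $i$.*

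*A cover is a set of sites that meets $A_1\cup\dots\cup A_m$ for every demand. A fractional cover is a mass $y$ with $\sum_iy(A_i)\ge1$ for every demand. Let $\tau$ be the minimum size of a cover, and $\tau^*$ the minimum total mass of a fractional cover. Define $\gamma_L=\sup\tau/\tau^*$ over all $L$-layered instances.*

Repeating a partition shows that $\gamma_L\le\gamma_{L+1}$. The results of [9, 10] say that $\gamma_1=m/2$.

**Lemma 4.2** (Integrality gaps). *For every $L\ge1$,*
$$\frac{3m}{4+8\cdot4^{-L}}\le\gamma_L\le\frac{3m}{4}.$$
*Moreover, $\gamma_2\le 2m/3+2$, and $\gamma_2=3/2$ when $m=2$.*

**Theorem 4.3.** *Fix an integer $L\ge1$ and $\beta>0$.*

*(i) If $\beta>\gamma_L$, an $(O(n^{1/L}),\beta)$-approximation can be computed in polynomial time in every metric space.*

*(ii) If $\beta<\gamma_{L+1}$ and $0<\varepsilon<1/L$, computing an $(n^{1/L-\varepsilon},\beta)$-approximation is UG-hard, even for $\mathcal X=\mathbb R$.*

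Since $\gamma_L\to3m/4$, the number of centers in Theorem 3.2 is optimal.

**Corollary 4.4.** *For every $\beta<3m/4$ there is $c>0$ such that computing an $(n^c,\beta)$-approximation on the real line is UG-hard.*

Lemma 4.2 gives $\gamma_2\ge2m/3$ and $\gamma_3\ge8m/11$. We obtain the following explicit ranges, in which the lower bounds are UG-hardness results.

| Range of $\beta$ | Optimal factor $\alpha$ |
|---|---|
| $\beta<m/2$ | no finite factor, by [11] |
| $m/2<\beta<2m/3$ (for $m=2$, all of $1<\beta<3/2$) | $n^{1-o(1)}$ |
| $2m/3+2<\beta<8m/11$ (nonempty for $m\ge34$) | $n^{1/2-o(1)}$ |
| $\beta>3m/4$ | $O(1)$ |

## 5 Conclusion and Future Work

Colors reduce the necessary factor in the number of centers from $m$ to $3m/4$ for sums of distances, and to $m/2$ for the maximum distance. For two colors, the optimal exponent of $n$ is now known for every $\beta\notin\{1,3/2\}$. We have not determined the exact values of $\gamma_2,\gamma_3,\dots$ for $m\ge3$, nor the behavior exactly at the breakpoints.

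## A Algorithms Correctness

### A.1 The preliminary lemmas

*Proof of Lemma 2.1.* Solve the linear program
$$\min\sum_{P}\sum_{c\in F}x_{Pc}D(P,\{c\})^z\quad\text{subject to}\quad\sum_{c\in F}x_{Pc}=1,\quad0\le x_{Pc}\le y'(c),\quad y'(F)\le k.$$
Moving each center of color $i$ to the nearest point of $F_i$ at most doubles each client's distance. Hence the value of the program is at most $2^z\mathrm{OPT}$.

Let $r_P$ be the least radius within which $P$ has $x$-mass at least $1/(1+\varepsilon)$. Its $x$-mass at distance at least $r_P$ is then at least $\varepsilon/(1+\varepsilon)$. So $r_P^z$ is at most $1+1/\varepsilon$ times its contribution to the objective. Take $y=(1+\varepsilon)y'$. ∎

*Proof of Lemma 2.2.* Let $v$ be uniform on $[0,1]$, and split $[m]$ into pairs and at most one triple. A pair receives $(v,1-v)$. The triple receives $(v,\,v+\frac12,\,1-2v)$ if $v<\frac12$, and $(v,\,v-\frac12,\,2-2v)$ otherwise. ∎

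### A.2 Correctness of Algorithm 1

*Proof of Lemma 3.1.* (i) Consider the moment just after $B$ is handled, and put $\Delta=\operatorname{diam}(B)$. Every group is a union of members of $\mathcal B$ of diameter at most $\Delta$.

In a light group, every two of these members intersect, since each has mass at least 1. Hence every light group created so far has diameter at most $2\Delta$. Every group was formed from one member of $\mathcal B$ and light groups that meet it, so its diameter is at most $5\Delta$.

Now $B$ either meets a heavy group or is contained in a group. The leader of that group satisfies (i), and its value of $h$ never decreases.

(ii) The final groups are disjoint and contain every point with $h>0$. It suffices to show that each final group $G$ contributes at most $y(G)/2$.

Merging two groups always creates a heavy group. Thus a light group contains only one present or past leader, and contributes $y(G)-1\le y(G)/2$.

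Let $G$ be heavy, formed from light groups of masses $t_1\ge\dots\ge t_s$. If $s\le1$, it contributes $1\le y(G)/2$. If $s\ge2$, it contributes
$$1+\sum_{j\ge2}(t_j-1)=t_2+\sum_{j\ge3}(t_j-1)\le\frac{t_1+t_2}{2}+\sum_{j\ge3}\frac{t_j}{2}\le\frac{y(G)}2 .\qquad∎$$

### A.3 Correctness of Algorithm 2

*Proof of Theorem 3.2.* For every client $P$,
$$\sum_i\bar y(B_i(P))\ge\frac{3m}2=\sum_i(1+\theta_i).$$
So some color $i$ has $\bar y(B_i(P))\ge1+\theta_i$, where $1+\theta_i\in[1,2]$. By Lemma 3.1(i), an open center of that color is within $10r_P$ of $B_i(P)$. Hence $D(P,C)\le11r_P$ for every outcome of the thresholds, and Lemma 2.1 gives the bound on the cost.

A point $c\in F_i$ is opened with probability $(h_i(c)-1)_+$. By Lemma 3.1(ii),
$$\mathbb E|C|\le\bar y(F)/2\le(1+\varepsilon)\frac{3m}{4}k.$$
As a function of the single variable in Lemma 2.2, the output changes at $O(|F|)$ values. Try all outputs and return the smallest. ∎

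### A.4 Maximum distance

We use the following greedy rule, similar to the filtering in [15]. Scan a family of nonempty sets in nonincreasing order of mass, and keep each set that is disjoint from those already kept. We call this *greedy packing*. Every set in the family meets a kept set of at least its own mass.

*Proof of Theorem 3.3.* For a radius $\rho$, let $B_i(P)$ now denote the ball of radius $\rho$ around $(p_i,i)$ in $\mathcal X\times\{i\}$. By linear programming, find the least $\rho$ among the distances in $\mathcal X$ that admits a mass $y$ of total at most $k$ with $\sum_iy(B_i(P))\ge1$ for all $P$. This $\rho$ is at most the optimal radius.

Apply greedy packing to the balls. Open the center of a kept ball $B$ of color $i$ if $\frac m2y(B)\ge\theta_i$. The kept balls are disjoint, so the expected number of centers is at most $mk/2$.

Every client has a color $i$ with $\frac m2y(B_i(P))\ge\theta_i$. This ball meets a kept ball of at least its mass, whose center is open and within $2\rho$ of $p_i$. Derandomize as in Section A.3. ∎

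## B Layered Instances

### B.1 Proof of Lemma 4.2

**The upper bound $3m/4$.** Give two distinct sites the distance $6^\ell$, where $\ell$ is the first level at which they share a cell, or $L+1$ if there is none. This is an ultrametric. A cell $A$ of level $\ell$ has diameter at most $6^\ell$, so every site within $5\operatorname{diam}(A)$ of $A$ belongs to $A$.

Given a fractional cover $y$, run Steps 2–3 of Algorithm 2 with $\bar y=\frac{3m}2y$ and with cells in place of balls. The argument of Section A.3 gives a cover of expected size at most $\frac{3m}4y(U)$.

**Blank entries.** In the examples below, a demand may leave some, but not all, of its entries *blank*. Formally, a blank entry is a new private site of mass zero that forms a singleton cell at every level. In a cover, such a site can be replaced by a site from a nonblank entry of its demand. We therefore consider only covers without these sites.

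**The lower bound.** Put $\omega_\ell=2^{-\ell}$ for $\ell<L$ and $\omega_L=2^{1-L}$, so that $\sum_{j\ge\ell}\omega_j=2^{1-\ell}$. Let
$$\Gamma=\sum_{\ell=1}^L\omega_\ell2^{1-\ell}=\frac{2+4^{1-L}}3,\qquad b=\frac{2\Gamma}m,\qquad K=2^{L-1}.$$
Fix an integer $q\ge1$. For every color and every $s\in[q]$, take a complete binary tree whose $K$ leaves are sites of mass $bs/q$. The cells of level $\ell$ are the leaf sets of the subtrees with $2^{\ell-1}$ leaves. Include every demand, possibly with blank entries, whose total mass is at least 1. Then
$$\tau^*\le mKb\,\frac{q+1}2=\Gamma K(q+1).$$

Let $S$ be a cover. Let $a_{i\ell}$ be the largest mass of a tree cell of color $i$ and level $\ell$ that $S$ misses, or 0 if there is none. Then $\sum_ia_{i\ell}<1$, since otherwise $S$ would miss a demand.

Call a tree *full at level $\ell$* if $S$ meets all its cells of that level. Tree $s$ of color $i$ is full at level $\ell$ whenever $2^{\ell-1}bs/q>a_{i\ell}$. This holds for at least $q(1-2^{1-\ell}a_{i\ell}/b)$ values of $s$.

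A tree whose first full level is $\ell$ is full at exactly the levels $j\ge\ell$. It contains at least $K2^{1-\ell}=K\sum_{j\ge\ell}\omega_j$ sites of $S$. Therefore
$$|S|\ge Kq\sum_\ell\omega_\ell\sum_i\Big(1-\frac{2^{1-\ell}a_{i\ell}}b\Big)\ge Kq\Big(m-\frac\Gamma b\Big)=\frac{Kqm}2 .$$
Letting $q\to\infty$ gives $\gamma_L\ge m/(2\Gamma)=3m/(4+8\cdot4^{-L})$.

**Two colors.** Take two sites of each color. The cells of level 1 are the singletons, and those of level 2 are the two color classes. Demand all four pairs of level 1, and each color class with the other entry blank. Mass $1/2$ on each of the four sites is a fractional cover. A cover needs both sites of one color and at least one site of the other. Hence $\gamma_2\ge3/2$, which matches the upper bound.

**Two levels.** The functions $g_1(v)=\sqrt v$ and $g_2(v)=2-2\sqrt{1-v}$ are increasing on $[0,1]$, are at most 2, and have integral $2/3$. Let $v$ be uniform on $[0,1]$, and let $v_1,\dots,v_m$ be a random permutation of the numbers $(v+j-1)/m$, $j\in[m]$. Each $v_i$ is uniform, and for $\ell=1,2$,
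$$\sum_ig_\ell(v_i)\le\sum_jg_\ell(j/m)\le2m/3+2.$$

Scale a fractional cover by $2m/3+2$. Mark a cell of color $i$ and level $\ell$ if its scaled mass is at least $g_\ell(v_i)$. Every demand has a marked cell, so one site from each inclusion-minimal marked cell gives a cover.

Consider a cell of level 2 and scaled mass $t$, whose subcells have masses $t_1\ge t_2\ge\cdots$. The marking events within a color are nested, so the expected number of sites chosen in this cell is
$$\max\big\{\min\{1,t_1^2\},\ 1-(1-t/2)_+^2\big\}+\sum_{j\ge2}\min\{1,t_j^2\}.$$
If the first term attains the maximum, this is at most $\sum_jt_j=t$. Otherwise $t_1<1$, and the last sum is at most $t_1(t-t_1)$. This product is at most $t^2/4$ when $t\le2$, and at most $t-1$ when $t>2$. In both cases the expectation is again at most $t$. Summing over the cells gives $\gamma_2\le2m/3+2$. ∎

### B.2 Proof of Theorem 4.3(i)

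Apply Lemma 2.1 with $(1+\varepsilon)\gamma_L\le\beta$. Put $Z=\sum_Pr_P^z$ and $\rho_\ell=(Zn^{\ell/L-1})^{1/z}$. Let $\ell(P)$ be the least $\ell\in[L]$ with $r_P\le\rho_\ell$. Then $\rho_{\ell(P)}^z\le n^{1/L}(r_P^z+Z/n)$, so
$$\sum_P\rho_{\ell(P)}^z\le2n^{1/L}Z.\tag{1}$$

**Building the layers.** Let $\Pi_0$ partition $F$ into singletons. Given $\Pi_{\ell-1}$, for each $P$ with $\ell(P)=\ell$ and each color $i$, let $\hat B_i(P)$ be the union of the cells of $\Pi_{\ell-1}$ that meet $B_i(P)$. Apply greedy packing to these sets. The kept sets, together with the cells of $\Pi_{\ell-1}$ outside them, form $\Pi_\ell$.

The sets $\hat B_i(P)$ and the cells of $\Pi_\ell$ have diameter at most $d_\ell$, where $d_0=0$ and $d_\ell=2\rho_\ell+2d_{\ell-1}$. By induction, $d_\ell\le(2^{\ell+1}-2)\rho_\ell$.

Let $\mathcal I$ be the layered instance on these partitions that contains *every* demand of mass at least 1. Each $\hat B_i(P)$ meets a cell of level $\ell(P)$ whose mass is at least $y(B_i(P))$, and these $m$ cells form a demand. Hence every cover $S$ has $D(P,S)\le2d_{\ell(P)}$. By (1), its cost is $O(n^{1/L})\cdot\mathrm{OPT}$. Also, $\tau(\mathcal I)\le\gamma_L\,y(F)\le\beta k$.

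**Finding an optimal cover.** Let $S^*$ be an optimal cover. Let $a_{i\ell}$ be the largest mass of a cell of color $i$ and level $\ell$ missed by $S^*$, or $-1$ if there is none. Call a cell of this color and level *large* if its mass exceeds $a_{i\ell}$. Then $S^*$ meets all large cells.

Conversely, every set that meets all large cells is a cover. Indeed, if a demand of level $\ell$ had no large cell, the cells attaining $a_{1\ell},\dots,a_{m\ell}$ would form a demand missed by $S^*$.

Any two cells are nested or disjoint. So one site from each inclusion-minimal large cell gives a cover of size at most $|S^*|$. There are at most $(n+1)^{mL}$ possibilities for $(a_{i\ell})$. Try them all and return the smallest cover found. ∎

## C Hardness

### C.1 Two known results

A *unique game* is a bipartite multigraph $(V,W,E)$ with a permutation $\pi_e$ of $[R]$ for every edge. A labeling $\lambda:V\cup W\to[R]$ satisfies $e=(v,w)$ if $\pi_e(\lambda(w))=\lambda(v)$.

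**Theorem C.1** (Khot and Regev [12]). *For every $\zeta>0$ there is $R$ such that it is UG-hard to distinguish the following cases, for games in which all vertices of $W$ have the same degree.*

- *Yes: some labeling satisfies all edges incident to a set $W'\subseteq W$ with $|W'|\ge(1-\zeta)|W|$.*
- *No: every labeling satisfies at most a $\zeta$ fraction of the edges.*

For a finite set $\Omega$ with the uniform measure and $g:\Omega^R\to[0,1]$, let $\operatorname{Inf}_j(g)=\mathbb E[\operatorname{Var}_{x_j}g]$. This is a convex function of $g$, and is at most 1.

**Theorem C.2** (Special case of Mossel [14, Theorem 1.14]). *Let $\mu$ be a distribution on $\Omega^m$ with uniform marginals. Suppose that for every partition of $[m]$ into two nonempty parts, the maximal correlation between the parts is less than 1. Then for every $\delta>0$ there is $\sigma>0$, independent of $R$, with the following property. If $g:\Omega^R\to[0,1]$ has mean at least $\delta$ and all its influences are at most $\sigma$, then*
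$$\mathbb E\prod_{i=1}^mg(x^i)>0,$$
*where the tuples $(x^1_j,\dots,x^m_j)$, $j\in[R]$, are drawn independently from $\mu$.*

### C.2 Hardness of layered covering

**Lemma C.3.** *Let $0<\beta<\gamma_\Lambda$. Given a $\Lambda$-layered instance and an integer $k$, it is UG-hard to distinguish $\tau\le k$ from $\tau>\beta k$.*

*Proof.* Fix a $\Lambda$-layered instance $\mathcal I$ on a site set $U$ with $\tau(\mathcal I)>\beta\tau^*(\mathcal I)$. Increase an optimal fractional cover slightly. This gives a positive rational mass $y$, under which every demand has mass greater than 1, and a number $\xi>0$ such that
$$\beta\,(y(U)+2\xi)<(1-\xi)\,\tau(\mathcal I).\tag{2}$$
Let $Q\ge|U|/\xi$ be a common denominator of $y$. Put $\Omega=\mathbb Z_Q$ and $\bar\Omega=\Omega\cup\{*\}$.

**Local solutions.** Order the sites so that every cell is contiguous. Assign them consecutive intervals of integers, of lengths $Qy(u)$. For $\omega\in\Omega$, let $S(\omega)$ consist of the sites whose interval contains an integer congruent to $\omega$ modulo $Q$. Put $S(*)=U$. The average of $|S(\omega)|$ over $\bar\Omega$ is at most $y(U)+\xi$.

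Fix a demand $A=(A_1,\dots,A_m)$. Call a tuple $(\omega_1,\dots,\omega_m)\in\bar\Omega^m$ *good for $A$* if $S(\omega_i)$ meets $A_i$ for some $i$. Replacing entries by $*$ preserves this property. The set $H_i=\{\omega\in\Omega:S(\omega)\cap A_i\ne\emptyset\}$ has density $\min\{1,y(A_i)\}>0$. Since $m\ge2$, these densities sum to more than 1.

We claim that some distribution $\mu_A$ with uniform marginals is supported on exactly the good tuples of $\Omega^m$. Let $\nu$ be uniform on these tuples, with marginals $\nu_i$. For small $\eta>0$, the measures $\nu_i'=(\mathrm{unif}-\eta\nu_i)/(1-\eta)$ are probability distributions with $\sum_i\nu'_i(H_i)\ge1$. They therefore have a coupling $\nu'$ in which some event $\omega_i\in H_i$ always occurs. Take $\mu_A=(1-\eta)\nu'+\eta\nu$.

This distribution satisfies the hypothesis of Theorem C.2. Correlation 1 would give nonconstant functions with $\varphi(\omega_J)=\psi(\omega_{[m]\setminus J})$ on its support. Fix $\omega_J$ with $\omega_i\in H_i$ for some $i\in J$. Every completion is good, so $\psi$ is constant, a contradiction.

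Let $\delta$ be $\xi/2$ divided by the number of demands of $\mathcal I$. Let $\sigma$ be valid in Theorem C.2 for all the $\mu_A$. Choose
$$0<\zeta<\min\Big\{\frac{\xi}{|U|},\ \frac{\delta\sigma^2}{4(Q+1)}\Big\}.$$

**The reduction.** Take a game from Theorem C.1. Create a disjoint copy of the sites and cells of $\mathcal I$ for each $(w,x)\in W\times\bar\Omega^R$, and let $N_0$ be the number of copies. Write $(x\circ\pi)_j=x_{\pi(j)}$. Consider every choice of

- a demand $A$ of $\mathcal I$;
- a vertex $v\in V$ and edges $e_i=(v,w_i)$, $i\in[m]$, not necessarily distinct;
- strings $x^1,\dots,x^m\in\bar\Omega^R$ that are good for $A$ in every coordinate.

For each choice, create the demand whose $i$th cell is $A_i$ in the copy $(w_i,x^i\circ\pi_{e_i})$. The result is a $\Lambda$-layered instance of polynomial size. Put $k=\lfloor N_0(y(U)+2\xi)\rfloor$.

**Yes case.** In the copy $(w,x)$, choose $S(x_{\lambda(w)})$ if $w\in W'$, and all sites otherwise. This uses at most $k$ sites. A demand with some $w_i\notin W'$ is covered. For any other demand, $(x^i\circ\pi_{e_i})_{\lambda(w_i)}=x^i_{\lambda(v)}$ for all $i$. It is covered because coordinate $\lambda(v)$ is good.

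**No case.** Let $S$ be a cover, and fix a demand $A$ of $\mathcal I$. Put $f_w(x)=1$ if $S$ misses all of $A_1,\dots,A_m$ in the copy $(w,x)$, and $f_w(x)=0$ otherwise. We claim that
$$\mathbb E_{w,x}f_w(x)<2\delta.\tag{3}$$

For $x\in\Omega^R$, let $g_w(x)=\mathbb Ef_w(\tilde x)$, where $\tilde x$ replaces each coordinate of $x$ by $*$ independently with probability $p=1/(Q+1)$. If $x$ is uniform, then $\tilde x$ is uniform on $\bar\Omega^R$, so $\mathbb Eg_w=\mathbb Ef_w$.

Write $g_w=\mathbb E_Jf_{w,J}$, where $J$ is the set of unreplaced coordinates and $f_{w,J}:\Omega^R\to\{0,1\}$ depends only on the coordinates in $J$. Denote Efron–Stein components by a superscript $T\subseteq[R]$. Since $f_{w,J}^T=0$ unless $T\subseteq J$, the Cauchy–Schwarz inequality gives
$$\|g_w^T\|_2^2\le(1-p)^{|T|}\,\mathbb E_J\|f_{w,J}^T\|_2^2.$$
As $\sum_T\|f_{w,J}^T\|_2^2\le1$, it follows that
$$\sum_j\operatorname{Inf}_j(g_w)=\sum_T|T|\,\|g_w^T\|_2^2\le\max_{t\ge0}\,t(1-p)^t\le Q+1.\tag{4}$$

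For $v\in V$, let $g_v(x)=\mathbb E_{e=(v,w)}\,g_w(x\circ\pi_e)$. Under $\mu_A$, the quantity $\mathbb E\prod_ig_v(x^i)$ is an average of products $\prod_if_{w_i}(\tilde x^i\circ\pi_{e_i})$. Each product vanishes, because the strings $\tilde x^i$ are good in every coordinate and $S$ covers the corresponding demand.

Suppose that (3) fails. A uniform edge has a uniform endpoint in $W$, so at least a $\delta$ fraction of the edges have an endpoint $v$ with $\mathbb Eg_v\ge\delta$. By Theorem C.2, each such $v$ has a coordinate $j$ with $\operatorname{Inf}_j(g_v)>\sigma$. Label $v$ by $j$. By convexity, at least a $\sigma/2$ fraction of its edges $e=(v,w)$ satisfy $\operatorname{Inf}_{\pi_e^{-1}(j)}(g_w)\ge\sigma/2$.

Label each $w$ by a random coordinate of influence at least $\sigma/2$, if one exists. By (4), there are at most $2(Q+1)/\sigma$ such coordinates. Label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\delta\sigma^2/(4(Q+1))>\zeta$. This contradiction proves (3).

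Summing (3) over the demands of $\mathcal I$ shows that, in at least $(1-\xi)N_0$ copies, $S$ restricts to a cover of $\mathcal I$. By (2), $|S|\ge(1-\xi)N_0\,\tau(\mathcal I)>\beta k$. ∎

### C.3 Proof of Theorem 4.3(ii)

Take an instance from Lemma C.3 with $\Lambda=L+1$. Let $N\ge8$ bound its numbers of sites and demands, and put $M=N^b$ for a constant integer $b\ge2$.

Number the cells of each level by distinct integers in $[N]$, and let $\kappa_\ell(u)$ be the number of the level-$\ell$ cell containing $u$. Place the site $u$ on the real line at
$$\phi(u)=\sum_{\ell=1}^{L+1}\kappa_\ell(u)M^\ell.$$
Two sites in the same cell of level $\ell$ are at distance at most $2NM^{\ell-1}$. For two sites in different cells of level $\ell$, let $j\ge\ell$ be the last level at which their cells differ. Their distance is at least $M^j-2NM^{j-1}>M^\ell/2$.

For each demand $(A_1,\dots,A_m)$ of level $\ell$, pick sites $u_i\in A_i$ and create $M^{z(L+1-\ell)}$ copies of the client $(\phi(u_1),\dots,\phi(u_m))$. There are $n\le NM^{zL}=N^{bzL+1}$ clients, so the reduction takes polynomial time.

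**If $\tau\le k$.** Open the images of the sites of an optimal cover, each in its own color. This gives
$$\mathrm{OPT}\le N(2N)^zM^{zL}.$$

**If $\tau>\beta k$.** Let $C$ be any set of at most $\beta k$ colored centers. Map each center $(c,i)$ to a site of color $i$ whose image is nearest to $c$. The resulting sites miss some demand, say of level $\ell$.

The client $P$ of this demand has $D(P,C)\ge M^\ell/4$. Otherwise some center $(c,i)$ would be mapped to a site within $M^\ell/2$ of $\phi(u_i)$, and hence to a site of $A_i$. Counting the copies of $P$ gives
$$\operatorname{cost}(C)\ge M^{z(L+1)}/4^z.$$

The ratio between the two bounds is
$$\frac{M^z}{N(8N)^z}\ge N^{bz-2z-1}.$$
Since $n\le N^{bzL+1}$, this exceeds $n^{1/L-\varepsilon}$ when the constant $b$ is large enough. An $(n^{1/L-\varepsilon},\beta)$-approximation would therefore distinguish the two cases of Lemma C.3. ∎
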